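# Optimal validation scores for meta-learners of heterogeneous treatment effects over time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions of potential outcomes over time are usually compared through one held-out loss per model. The customary choice, the factual error, rewards confounding bias. We ask whether any loss works if it may also inspect the nuisance functions that a meta-learner has fitted, and we answer this for every combination of response functions and propensity scores. A loss that always prefers the truth in expectation exists if and only if both are supplied at every future step. We also determine the order of the number of held-out patients that the best loss needs to detect an error $\varepsilon$. At horizon $\tau\ge1$, it is $\varepsilon^{-2}$ for doubly robust adjustment, $\varepsilon^{-4}$ for propensity adjustment, and $\varepsilon^{-2^{\tau+1}}$ for regression adjustment. The lower bounds assume neither smoothness nor boundedness of the loss. For doubly robust learners, we give an explicit loss whose dependence on the horizon and on overlap is also optimal.

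## 1 Introduction

Heterogeneous treatment effects (HTEs) over time describe how a patient would respond to a sequence of treatments. Frauen, Hess and Feuerriegel (2025) developed a family of meta-learners for this task, based on history adjustment, regression adjustment (RA), inverse propensity weighting (IPW), and doubly robust (DR) adjustment with or without inverse-variance weights (IVW). On real data, they rank the learners by the factual error, which is the prediction error among patients who happened to follow the treatment sequence. They caution that this is only a proxy. Indeed, its population minimizer is the history adjustment, the one member of their family that is biased.

What should replace it? We want a *score*: a loss that is computed from one model's outputs and averaged over held-out patients. Results tables, early stopping and hyperparameter searches all rely on such a number. Finding one over time is difficult for three reasons. (i) **Missing labels:** the patients who complete a sequence are a selected group. (ii) **Self-made labels:** a learner's nuisance functions can correct for the selection, but a wrong learner then supplies its own regression targets. (iii) **Nesting:** the nuisance functions must be checked too, and their targets are again self-made.

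In this paper, we determine how well a score can perform, depending on which nuisance functions are reported with the prediction. Table 1 shows the main cases.

*Table 1: Validation by the best possible score at a fixed horizon $\tau\ge1$.*

| Learner | Reported nuisance functions | Valid score exists | Patients needed to detect a small error $\varepsilon$ |
|---|---|---|---|
| Any prediction on its own | none | no | no number suffices |
| Plug-in RA, RA | response functions | no | $\asymp\varepsilon^{-2^{\tau+1}}$ |
| IPW | propensity scores | no | $\asymp\varepsilon^{-4}$ |
| DR, IVW-DR | both | yes | $\asymp\varepsilon^{-2}$ |

We make three **contributions**. (1) We show that only doubly robust reports admit a valid score. (2) For each of the $4^\tau$ ways of reporting nuisance functions, we prove matching upper and lower bounds on the error that a score can detect. (3) We construct a DR-score with an oracle inequality whose sampling error is optimal in the sample size, the horizon and the overlap.

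## 2 Related work

**Validating HTE learners:** Cross-validation with a loss that involves separately estimated nuisance functions goes back at least to van der Laan and Dudoit (2003). Curth and van der Schaar (2023) compare such criteria in the static setting. Their guarantees depend on the evaluator's own nuisance estimates. Over time, the factual error remains common (Bica et al., 2020; Melnychuk et al., 2022). Joint training objectives with propensity heads appear in Shi et al. (2019) and Frauen et al. (2023).

**Model selection in reinforcement learning:** Squared Bellman residuals are biased (Baird, 1995), and temporal-difference updates are not gradients (Barnard, 1993). Existing remedies fit additional regressions (Farahmand and Szepesvári, 2011; Zitovsky et al., 2023) or compare candidates in tournaments (Xie and Jiang, 2021; van der Laan et al., 2026). Our lower bound quantifies the cost of doing neither.

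**Elicitability:** A quantity is elicitable if it minimizes some expected loss (Osband, 1985; Gneiting, 2011). Reporting auxiliary quantities can make a target elicitable (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). The closest work is Fissler and Hoga (2024). They show that certain risk measures can be elicited in stages but not jointly, because an integrability condition fails, and they propose lexicographically ordered scores. Our Theorem 1 rests on an obstruction of the same type. These earlier impossibility results are qualitative. We know of no previous sharp rate for the best real-valued score under such an obstruction.

## 3 Problem setup

**Data-generating process:** We use the setting of Frauen et al. (2025) and count time from the moment of prediction. The history $H_0$ contains everything observed so far, including at least one real-valued covariate. For $k=0,\dots,\tau$, a binary treatment $A_k$ is assigned and real-valued covariates $X_{k+1}$ are observed, so that $H_{k+1}=(H_k,A_k,X_{k+1})$. Intermediate outcomes count as covariates. The final outcome is $Y=X_{\tau+1}$, and the trajectory is $Z=H_{\tau+1}$. We observe $n$ independent held-out trajectories from a distribution $P$, specified by its conditional laws at all histories.

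**Causal estimands:** Fix a treatment sequence $\bar a=(a_0,\dots,a_\tau)$. Put $J_k=\mathbf 1\{A_k=a_k\}$, $I_k=J_0\cdots J_k$ and $I_{-1}=1$. The propensity scores and response functions are

$$\pi_k=P(A_k=a_k\mid H_k),\qquad \mu_{\tau+1}=Y,\qquad \mu_k=\mathbb E[\mu_{k+1}\mid H_k,A_k=a_k].$$

**Assumption 1.** Consistency and sequential ignorability hold, $Y\in[0,1]$, and $\delta\le\pi_k\le1-\delta$ for a known $\delta\in(0,1/4]$.

Under Assumption 1, $\mu_0$ is the conditional average potential outcome (CAPO) of $\bar a$. Conditional average treatment effects (CATEs) are covered at the end of Section 5. We write $\|\cdot\|$ for the $L^2(P)$ norm.

**Reports:** A *format* is a pair of sets $\mathcal R,\mathcal P\subseteq\{1,\dots,\tau\}$. A *report* in this format is

$$f=\big(f_0,\ (f_k)_{k\in\mathcal R},\ (w_k)_{k\in\mathcal P}\big),$$

where $f_k(H_k)\in[0,1]$ estimates $\mu_k$ and $w_k(H_k)\in[1,1/\delta]$ estimates $w_k^*=1/\pi_k$. Its *error* is $\|f_0-\mu_0\|$. The *truthful report* $f^*$ consists of the true functions. Reports are fitted on separate data and treated as fixed. Adding an estimate of $\pi_0$ changes none of our results, because $\pi_0$ is a known constant in all our lower bounds.

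**Scores:** A *score* is a real-valued function $S(f,Z)$ that depends on $f$ only through its values at histories that extend the patient's own $H_0$. It may thus query the model at any factual or counterfactual future of that patient. It may also depend on $n,\tau,\delta$. Let $\hat S_n(f)$ be its average over the held-out patients, with smaller values being better.

A score is *valid* if $\mathbb E[S(f,Z)-S(f^*,Z)]>0$ for every $P$ and every report $f$ with positive error. The *resolution* $\varepsilon_n$ of a format is the infimum of all $\varepsilon$ for which some score satisfies

$$P^n\big(\hat S_n(f^*)<\hat S_n(f)\big)\ge 2/3\quad\text{for every }P\text{ and every }f\text{ with error at least }\varepsilon .$$

This asks only that the truth beat a single wrong competitor.

## 4 Scores for validating meta-learners over time

We call a step $k\in\{1,\dots,\tau\}$ *full* if it lies in $\mathcal R\cap\mathcal P$, a *$\mu$-step* if it lies only in $\mathcal R$, a *$\pi$-step* if it lies only in $\mathcal P$, and *blind* otherwise.

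### 4.1 Pseudo-outcomes and losses

Suppose that no step is blind. Set $U_{\tau+1}=Y$ and, going backwards,

$$U_k=\begin{cases}f_k&\text{at a }\mu\text{-step},\\ J_kw_kU_{k+1}&\text{at a }\pi\text{-step},\\ f_k+J_kw_k(U_{k+1}-f_k)&\text{at a full step.}\end{cases}$$

These are the usual regression, IPW and DR pseudo-outcomes (Bang and Robins, 2005). Our scores have the form

$$S=\sum_{j\in\{0\}\cup\mathcal R}\lambda_jL_j+\sum_{k\in\mathcal P}\kappa_kQ_k,\qquad L_j=I_j(f_j^2-2f_jU_{j+1}),\quad Q_k=I_{k-1}(J_kw_k^2-2w_k).\tag{1}$$

Here $Q_k$ is a Riesz regression loss (Chernozhukov et al., 2022). The loss $L_j$ is a squared error with the term $U_{j+1}^2$ removed. That term would reward a learner for making its own targets less variable.

### 4.2 Depth and weights

**Definition 1.** The *depth* of a format is $D=\infty$ if some step is blind. Otherwise,

$$D=\#\{\mu\text{-steps}\}+\mathbf 1\{\text{there is a }\pi\text{-step with no }\mu\text{-step after it}\}.$$

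Let $l(j)$ be the number of $\mu$-steps $k\le j$. For a tuning parameter $\eta\in(0,1]$, we choose

$$\Lambda_l=\eta^{\,1-2^l},\qquad \lambda_j=\Lambda_{l(j)},\qquad \kappa_k=\Gamma\Lambda_D,\qquad \Gamma=64(\tau+1)^4\delta^{-2\tau}.\tag{2}$$

• **RA-score** (only $\mu$-steps, $D=\tau$). By shifting $f_{j+1}$ by an amount $x$, a learner gains about $\lambda_jx$ at step $j$ and loses about $\lambda_{j+1}x^2$ at step $j+1$. Keeping the net gain below $\eta$ requires $\lambda_{j+1}\gtrsim\lambda_j^2/\eta$. The weights are therefore squared at every step.

• **IPW-score** (only $\pi$-steps, $D=1$). Each propensity score can be checked directly against the observed treatment, so one increase in weight is enough.

• **DR-score** (only full steps, $D=0$). By Neyman orthogonality, the gain from distorting the nuisance functions is of second order. Constant weights offset it, much as in exact augmented Lagrangians (Di Pillo and Grippo, 1979).

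## 5 Theoretical analysis

**Theorem 1.** *A format admits a valid score if and only if every step is full, that is, $D=0$.*

*Proof.* See Appendix A.5.

**Theorem 2.** *There are constants $c,C,n_0>0$, depending only on $\tau$ and $\delta$, such that the following hold.*

*(a) Let $D<\infty$, fix $M$ reports and $\alpha\in(0,1)$, and suppose that $t=\log(2M/\alpha)\le n$. Use the score (1)–(2) with $\eta=(t/n)^{1/2^D}$. With probability at least $1-\alpha$, each of the reports with $\hat S_n(f)\le\hat S_n(f^*)$ has error at most $C(t/n)^{1/2^{D+1}}$.*

*(b) Let $D\ge1$ and $n\ge n_0$. For every score, there are a distribution $P$ and a report $f$ with $P^n(\hat S_n(f)\le\hat S_n(f^*))\ge0.49$. The error of $f$ is at least $c\,n^{-1/2^{D+1}}$ if $D<\infty$, and at least $1/64$ if $D=\infty$.*

*(c) For every format with $D<\infty$ and all $n\ge n_0$,*

$$c\,n^{-1/2^{D+1}}\le\varepsilon_n\le C\,n^{-1/2^{D+1}}.$$

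*Proof.* See Appendices A.2 and A.7.

**Interpretation of Theorem 2.** (i) For $\tau=0$, we have $D=0$ and the score is equivalent to the factual error. The difficulty is thus specific to treatment sequences. (ii) For regression adjustment, every additional step squares the required number of patients, up to constants. At $\tau=3$, the best resolution is $n^{-1/16}$. (iii) The order of the steps matters. For $\tau=2$, reporting $(\pi_1,\mu_2)$ gives $n^{-1/4}$, whereas reporting $(\mu_1,\pi_2)$ gives $n^{-1/8}$. (iv) No score is itself doubly robust when $\tau\ge1$. Freezing all $w_k$ at a constant turns any score into one for the response-only format. Hence no score ensures that correct response functions with wrong propensities beat a wrong CAPO.

**Treatment effects.** For two sequences $\bar a\ne\bar b$, let a report consist of a CAPO report for each sequence, in the same format, and a CATE prediction. Measure the error on the CATE. Theorem 1 and the rates in Theorem 2 remain valid (Appendix A.8).

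## 6 Weighting the DR-score for long horizons

The constants in Theorem 2 grow quickly with $\tau$. For the DR format, better weights make them optimal. Let $\gamma_0=1$ and $\gamma_k=2^{k-\tau-1}$ for $k\ge1$, and use (1) with

$$\lambda_k=\gamma_k\delta^{-k},\qquad\kappa_k=16\,\delta^{2-k}/\gamma_k.\tag{3}$$

For any weights, we define the *total error* of a report by

$$\mathcal E(f)=\sum_j\lambda_je_j^2+\sum_k\kappa_kq_k^2,\qquad e_j=\|I_j(f_j-\mu_j)\|,\quad q_k=\|I_k(w_k-w_k^*)\|.$$

**Theorem 3.** *Let every step be full and use the weights (3). The following hold with universal constants $c,C>0$.*

*(a) Every report satisfies $\tfrac12\mathcal E(f)\le\mathbb E[S(f,Z)-S(f^*,Z)]\le\tfrac32\mathcal E(f)$.*

*(b) Let $\hat f$ minimize $\hat S_n$ among any $M$ reports. With probability at least $1-\alpha$,*

$$\|\hat f_0-\mu_0\|^2\le\frac7\delta\min_f\mathcal E(f)+\frac{C\log(2M/\alpha)}{n\,\delta^{\tau+1}},$$

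*where the minimum is over the $M$ reports.*

*(c) With $\varepsilon^\circ=\min\{1,(n\delta^{\tau+1})^{-1/2}\}$, we have $c\,\varepsilon^\circ\le\varepsilon_n\le C\varepsilon^\circ$. The lower bound holds for every rule that chooses between two reports, even if the propensity scores are known.*

*Proof.* See Appendix A.3.

Part (b) does not require any candidate to be correct. The score needs no additional model fitting, since the DR- and IVW-DR-learners already estimate everything it uses.

## 7 Discussion

Among the adjustment mechanisms considered here, only the doubly robust one supplies enough information to be ranked correctly by one held-out loss.

**Limitations.** Our results concern the worst case, and we report no experiments. The negative results in Theorems 1 and 2 apply to scores. They do not cover an evaluator who knows the propensity scores, or learners that report full covariate transition laws. Nor do they cover selection in several rounds. In fact, choosing response functions one step at a time attains the rate $n^{-1/2}$ (Appendix A.8), so the doubly exponential cost comes entirely from using one averaged loss per model.

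**Future directions.** The weights (3) use the worst-case overlap $\delta$. It remains open whether a valid score can adapt to the actual overlap, as inverse-variance weights do in estimation.

## Appendix A: Proofs

Throughout, $W=S(f,Z)-S(f^*,Z)$, its sample mean is $\hat W$, and $\Delta_k=f_k-\mu_k$. Overlap gives

$$\mathbb E[I_{k-1}g(H_k)]\le\delta^{-1}\mathbb E[I_kg(H_k)]\qquad\text{for all }g\ge0.\tag{4}$$

Since $\lambda_0=1$ in both (2) and (3), it follows that $\delta\|f_0-\mu_0\|^2\le\mathcal E(f)$.

### A.1 Excess score and concentration

**Lemma 1.** *Every score (1) satisfies $|\mathbb EW-\mathcal E|\le2\sum_j\lambda_jB_{j+1}$, for numbers $B_k\ge0$ with $B_{\tau+1}=0$ and*

$$B_k\le\begin{cases}\delta^{-1}e_k&\text{at a }\mu\text{-step},\\ q_k+\delta^{-1}B_{k+1}&\text{at a }\pi\text{-step},\\ q_ke_k+\delta^{-1}B_{k+1}&\text{at a full step.}\end{cases}$$

*Proof.* Let $\beta_k=\mathbb E[U_k\mid H_k]-\mu_k$ and $B_k=\mathbb E[I_{k-1}|\beta_k|]$. At a $\mu$-step, $\beta_k=\Delta_k$ and (4) applies. At the other steps, reading $f_k=0$ at a $\pi$-step, conditioning gives the standard remainder identity (cf. Luedtke et al., 2017)

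$$\beta_k=\pi_k(w_k-w_k^*)(\mu_k-f_k)+w_k\mathbb E[J_k\beta_{k+1}\mid H_k].$$

The bounds on $B_k$ follow by Cauchy–Schwarz. All $\beta_k$ vanish for the truthful report.

Next, $\mathbb EL_j=\mathbb E[I_j(f_j^2-2f_j\mu_j)]-2\mathbb E[I_jf_j\beta_{j+1}]$. Hence the expected excess of $L_j$ over its truthful value differs from $e_j^2$ by at most $2B_{j+1}$. The expected excess of $Q_k$ is $\mathbb E[I_{k-1}\pi_k(w_k-w_k^*)^2]=q_k^2$. ∎

**Lemma 2.** *Suppose that each of $M$ reports satisfies $|\mathbb EW-\mathcal E|\le\mathcal E/2+b$, $|W|\le V$ and $\mathbb EW^2\le V\mathcal E$. Let $t=\log(2M/\alpha)$. With probability at least $1-\alpha$, all of them satisfy*

$$|\hat W-\mathcal E|\le\tfrac34\mathcal E+b+4Vt/n.$$

*Proof.* Bernstein's inequality and a union bound give

$$|\hat W-\mathbb EW|\le\sqrt{2V\mathcal Et/n}+\frac{4Vt}{3n}\le\frac{\mathcal E}4+\frac{4Vt}n.\qquad∎$$

### A.2 Proof of Theorem 2(a)

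Unroll the recursion for $B_{j+1}$ up to the first $\mu$-step after $j$, or to the end if there is none. Then $2\sum_j\lambda_jB_{j+1}$ is at most $2\delta^{-\tau}$ times a sum of at most $(\tau+1)^2$ terms. With $l=l(j)$, each term has one of three forms.

1. $\Lambda_lq_ke_k$ for a full step $k$ with $l(k)=l$. Since $\Lambda_le_k^2\le\mathcal E$ and $\Gamma\Lambda_lq_k^2\le\mathcal E$, this is at most $\mathcal E/\sqrt\Gamma$.
2. $\Lambda_le_k$ for a $\mu$-step $k$ with $l(k)=l+1$. This is at most $\Lambda_l\sqrt{\mathcal E/\Lambda_{l+1}}=\sqrt{\eta\mathcal E}$.
3. $\Lambda_lq_k$ for a $\pi$-step $k>j$. Either a $\mu$-step comes after $j$, or the indicator in Definition 1 equals one. In both cases $l+1\le D$, so this term is also at most $\sqrt{\eta\mathcal E}$.

Since $2\delta^{-\tau}(\tau+1)^2=\sqrt\Gamma/4$, we obtain

$$|\mathbb EW-\mathcal E|\le\tfrac14\mathcal E+\tfrac14\sqrt{\Gamma\eta\mathcal E}\le\tfrac12\mathcal E+\Gamma\eta.$$

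Each $L_j$ and $Q_j$ is a polynomial in bounded quantities, and hence Lipschitz in the reported values. It involves only steps $k\ge j$, and it involves step $k$ only when $I_{k-1}=1$. The weights $\lambda_j$ are nondecreasing and at most $\Lambda_D$. Therefore

$$|W|\le C\sum_k\lambda_kI_{k-1}|\Delta_k|+C\Lambda_D\sum_kI_{k-1}|w_k-w_k^*|.$$

By (4), Lemma 2 applies with $V=C\Lambda_D$, after enlarging $C$. Our choice of $\eta$ gives $\Lambda_Dt/n=\eta$. Thus $\hat W\le0$ implies $\mathcal E\le C\eta$, which proves the claim. ∎

### A.3 Proof of Theorem 3

We use two bounds on the weights, the second of which relies on $\delta\le1/4$:

$$\sum_{j\ge0}\gamma_j\le2,\qquad\sum_{k\ge1}\delta^{-k}/\gamma_k\le4\delta^{-\tau}.\tag{5}$$

**(a)** Lemma 1 gives $B_{j+1}\le\sum_{k>j}\delta^{j+1-k}q_ke_k$. Hence

$$2\sum_j\lambda_jB_{j+1}\le4\sum_{k\ge1}\delta^{1-k}q_ke_k=\sum_{k\ge1}\sqrt{\lambda_k\kappa_k}\,q_ke_k\le\mathcal E/2.$$

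**(b)** With $f_{\tau+1}=Y$, we have

$$U_k=f_k+\sum_{i=k}^\tau\Big(\prod_{m=k}^iJ_mw_m\Big)(f_{i+1}-f_i).$$

Thus $|U_{j+1}|\le2\delta^{j-\tau}$. Also $|Q_k|\le\delta^{-2}$, so (5) yields $|W|\le C\delta^{-\tau}$.

Let $U_k^*$ be the truthful pseudo-outcomes. Given $H_k$ and $A_k=a_k$, the two summands in

$$U_{k+1}^*-\mu_k=(\mu_{k+1}-\mu_k)+J_{k+1}w_{k+1}^*(U_{k+2}^*-\mu_{k+1})$$

are orthogonal. Backward induction gives

$$\mathbb E[(U_{k+1}^*-\mu_k)^2\mid H_k,A_k=a_k]\le\sum_{i=0}^{\tau-k}\delta^{-i}\le2\delta^{k-\tau}.$$

We now use the identities

$$\begin{aligned}U_k-U_k^*&=\Delta_k(1-J_kw_k)+J_k(w_k-w_k^*)(U_{k+1}^*-\mu_k)+J_kw_k(U_{k+1}-U_{k+1}^*),\\ L_j(f)-L_j(f^*)&=I_j\big[\Delta_j^2-2\Delta_j(U_{j+1}^*-\mu_j)-2f_j(U_{j+1}-U_{j+1}^*)\big],\\ Q_k(f)-Q_k(f^*)&=I_{k-1}(w_k-w_k^*)\big(J_k(w_k+w_k^*)-2\big).\end{aligned}$$

Put $\Theta_k=\|I_{k-1}(U_k-U_k^*)\|$. The first identity gives

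$$\Theta_k\le2\delta^{-1}e_k+2\delta^{(k-\tau)/2}q_k+\delta^{-1}\Theta_{k+1}.$$

The other two have norms at most $4\delta^{(j-\tau)/2}e_j+2\Theta_{j+1}$ and $4\delta^{-1}q_k$. Unrolling the recursion and summing,

$$\|W\|\le4\sum_{j\ge0}\lambda_j\delta^{\frac{j-\tau}2}e_j+8\sum_{k\ge1}\delta^{-k}e_k+8\sum_{k\ge1}\delta^{1-\frac{k+\tau}2}q_k+4\sum_{k\ge1}\kappa_k\delta^{-1}q_k.$$

By Cauchy–Schwarz, the squares of the four sums are at most $\mathcal E$ times

$$\delta^{-\tau}\sum_j\gamma_j,\qquad\sum_k\frac{\delta^{-k}}{\gamma_k},\qquad\frac{\delta^{-\tau}}{16}\sum_k\gamma_k,\qquad16\sum_k\frac{\delta^{-k}}{\gamma_k},$$

respectively. By (5), Lemma 2 applies with $b=0$ and $V=C\delta^{-\tau}$. Comparing $\hat f$ with the best candidate gives $\mathcal E(\hat f)\le7\min_f\mathcal E(f)+32Vt/n$, which proves (b).

**(c)** Lemma 2 gives $\hat W>0$ whenever $\delta\|f_0-\mu_0\|^2>16Vt/n$. Together with the trivial bound $\varepsilon_n\le1$, this proves the upper bound.

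For the lower bound, take constant covariates and $\pi_k\equiv\delta$. Let $Y$ be $I_\tau$ times an independent Bernoulli variable with mean $1/2$ or $1/2+\varepsilon$, where $\varepsilon\le1/2$. The two sample distributions have Kullback–Leibler divergence at most $4n\delta^{\tau+1}\varepsilon^2$. Choosing correctly between their truthful reports with probability $2/3$ requires total variation distance at least $1/3$. By Pinsker's inequality, $\varepsilon^2\ge1/(18n\delta^{\tau+1})$. ∎

### A.4 A family with visible and hidden parameters

Let $1\le D<\infty$. We construct laws for the trajectory after $H_0$. Choose *stages* $k_1<\dots<k_D$ by taking all $\mu$-steps and, if the indicator in Definition 1 equals one, a $\pi$-step after them.

Every patient starts *active*, and stops being active on deviating from $\bar a$ or on receiving a label in $\{0,1\}$. The outcome is the label if all of $\bar a$ was followed, and $0$ otherwise. Covariates are $0$ and treatments are fair coins, with the following exceptions.

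- At stage $i$, an active patient has $X_{k_i}=1$ with probability $p_i$, $X_{k_i}=2$ with probability $s_i$, and $X_{k_i}=0$ otherwise. The values $0$ and $1$ are labels.
- An active patient with $X_{k_i}=2$ receives $a_{k_i}$ with probability $1/(8s_i)$.
- A patient still active after the last stage receives a Bernoulli($y$) label, recorded as $X_{k_D+1}$.

Impossible histories are continued with zero covariates, fair coins and outcome $0$.

An active patient stays active through a stage with probability exactly $1/8$. So the probability of each trajectory is a constant times at most one of $p_i$, $1-p_i-s_i$, $s_i-1/8$, $y$, $1-y$. The law therefore has the form

$$\nu_0+\sum_{i=1}^D(p_i\nu_i+s_i\nu_i')+y\nu'',\tag{6}$$

with fixed signed measures on a finite set $\mathcal Z$. The measures $\nu_i,\nu_i',\nu''$ for $i\ge1$ have $\ell^1$ norm at most $2$.

For $x=(x_0,\dots,x_D)\in[0,1]^{D+1}$ and $\xi=(\xi_1,\dots,\xi_D)\in[-1,1]^D$, set

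$$r_D=\frac12+\frac{x_D}8,\qquad r_{i-1}=\frac38+\frac{x_{i-1}}8+\frac{r_i}4,$$

$$p_i=\frac38+\frac{x_{i-1}}8-\frac{\xi_ir_i}{32},\qquad s_i=\frac14+\frac{\xi_i}{32},\qquad y=r_D.$$

If the last stage is a $\pi$-step, use $s_D=r_D/2$ and $y=1/2+\xi_D/16$ instead. This leaves the product $s_Dy$ unchanged. The resulting laws $P_{x,\xi}$ have three properties.

**Positivity.** We have $r_i\in[\frac12,\frac23]$, $p_i\in[\frac13,\frac{25}{48}]$, $s_i\in[\frac7{32},\frac5{16}]$ and $y\in[\frac7{16},\frac58]$. All propensities thus lie in $[\frac25,\frac47]$. Each $z\in\mathcal Z$ has probability at least some $c_*=c_*(\tau)>0$.

**The truthful report depends only on $x$.** We have $p_D+s_Dy=r_{D-1}$, and $p_i+s_ir_i=r_{i-1}$ for $i<D$. So the CAPO is $r_0(x)$, and the response functions take only the values $0$, $1$, $r_i(x)$ and, at step $k_D$, the value $y$. The parameter $\xi$ enters the nuisance functions only through the propensity at a $\mu$-step and the response function at a final $\pi$-step. Neither is reported. We call this report "report $x$".

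**Bilinearity.** By (6), there are fixed signed measures $\bar P,G_i,F_j$, with $G_{i-1}=\nu_i/8$ and $\|G_i\|_1\le1$ for all $i$, such that

$$P_{x,\xi}=\bar P+\sum_{i=0}^Dx_iG_i+\sum_{j=1}^D\xi_j\Big(F_j-\frac{r_j(x)}4G_{j-1}\Big).$$

The function $r_j$ does not depend on $x_{j-1}$ and has slope $1/8$ in $x_j$.

At a fixed value of $H_0$, a score defines a *table* $\ell(x,z)$, the score of report $x$ on trajectory $z$. Write $g_i(x)=\int\ell(x,\cdot)\,dG_i$ and $d_j(x)=\int\ell(x,\cdot)\,dF_j$. Consider an *edge* from $x$ to $x'=x+h\mathbf e_i$, where $h>0$ and $\mathbf e_i$ is a unit vector. Let $\nabla$ denote the value at $x'$ minus the value at $x$. Then

$$\int\nabla\ell\;d(P_{x,\xi}-P_{x',0})=\sigma+\sum_{j=1}^D\xi_j\phi_j,\qquad\sigma=-h\nabla g_i,\quad\phi_j=\nabla d_j-\frac{r_j(x)}4\nabla g_{j-1}.\tag{7}$$

The left side adds the expected penalty for reporting $x'$ when $x$ is true to the penalty for the reverse mistake.

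### A.5 Proof of Theorem 1

If $D=0$, Theorem 3(a) gives a valid score. Otherwise some step is not full. Use the family above with that step as its only stage, in the $\pi$-step version if the propensity is reported there. Let $H_0$ be constant, and suppose that a valid score exists.

Changing either coordinate of $x=(x_0,x_1)$ changes the CAPO. So (7) is positive for $\xi_1=\pm1$, which means that $|\phi_1|<\sigma$ on every edge. In particular, $g_i$ is strictly decreasing in $x_i$. Put $u(v)=g_0(0,v)-g_0(1,v)>0$.

On a line $x_1=v$, the function $r_1$ is constant. Summing $|\phi_1|<\sigma$ over a partition of mesh $h$ shows that $d_1-r_1g_0/4$ changes by at most $h\,u(v)$ along the line. Letting $h\to0$ gives

$$d_1(0,v)-d_1(1,v)=r_1(v)u(v)/4.$$

Now take $v<v'$ and the two edges from $x_1=v$ to $x_1=v'$ at $x_0=0$ and $x_0=1$. By the last display, their values of $\phi_1$ differ by

$$\frac{r_1(v')-r_1(v)}4\,u(v')=\frac{v'-v}{32}\,u(v').$$

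With $\tilde g(v)=g_1(0,v)+g_1(1,v)$, the inequality $|\phi_1|<\sigma$ therefore yields $\tilde g(v)-\tilde g(v')>u(v')/32$ for all $v<v'$. The monotone function $\tilde g$ thus jumps at every point of $(0,1]$, which is impossible. ∎

### A.6 A quantitative obstruction

For positive integers $K,N$, put $h_i=1/(KN^{2^i})$, so that $h_{i+1}=Kh_i^2$. Let $\mathbb G=\prod_{i=0}^D\{0,h_i,2h_i,\dots,1\}$. For the edge from $x$ to $x+h_i\mathbf e_i$ in $\mathbb G$, write $\sigma^i(x)$ and $\phi_j^i(x)$ for the quantities in (7). The minimum of (7) over $\xi$ is

$$R^i(x)=\sigma^i(x)-\sum_j|\phi_j^i(x)|.$$

Let $\omega$ be the maximum of $|\ell(x,z)-\ell(x',z)|$ over $x,x'\in\mathbb G$ and $z\in\mathcal Z$.

**Lemma 3.** *There is an integer $K$, depending only on $D$, such that for all $N\ge2K^2$ and every table,*

$$\min_xR^0(x)+\min_{i,x}R^i(x)\le2\omega h_D^2.$$

*Proof.* Set

$$m_0=2^{D+1}+1,\qquad\bar m=Dm_0+1,\qquad\zeta=\frac1{8(\bar m+1)},\qquad\theta=\frac{32}\zeta,\qquad K=2^{D+5}\theta.$$

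Suppose that the claim fails, and let $\rho=\min_xR^0(x)$. The second minimum is at most $\rho$, so $\rho>\omega h_D^2$. Moreover, $R^i>-\rho$ on every edge. Hence

$$\sigma^0\ge\rho,\qquad t^i:=\sigma^i+\rho\ge\sum_j|\phi_j^i|\ge0.\tag{8}$$

*Step 1: summing around a cell.* Fix $i<D$. Let $\mathbf u=h_i\mathbf e_i$ and $\mathbf v=h_{i+1}\mathbf e_{i+1}$. We claim that

$$\frac{Kh_i}{32}\,\sigma^i(x)=\phi^i_{i+1}(x)-\phi^i_{i+1}(x-\mathbf v)+\phi^{i+1}_{i+1}(x-\mathbf v)-\phi^{i+1}_{i+1}(x-\mathbf v+\mathbf u).\tag{9}$$

The four signed edges form a closed loop, so the increments of $d_{i+1}$ sum to zero, as do those of $g_i$. The coefficient $r_{i+1}/4$ is the same on the last three edges and is larger by $h_{i+1}/32$ on the first. The right side thus equals $-(h_{i+1}/32)\big(g_i(x+\mathbf u)-g_i(x)\big)$, which is the left side.

*Step 2: summation by parts.* For $0\le m\le\bar m$, let $\psi_m$ be the function of $\max_i|x_i-\frac12|$ that equals $1$ up to $\frac14+2m\zeta$, equals $0$ from $\frac14+(2m+1)\zeta$ on, and is linear in between. It is $1/\zeta$-Lipschitz in the maximum norm. Every point within distance $\zeta$ of its support lies in the unit cube, and $\psi_{m+1}=1$ there if $m<\bar m$. Also, $h_i\le\zeta$ for all $i$.

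Write $\langle\cdot\rangle$ for the average over $\mathbb G$, and put $T_i(m)=\langle\psi_mt^i\rangle$. Multiply (9) by $\psi_m(x)$, average, and move the differences onto $\psi_m$. By (8), the right side is at most $\zeta^{-1}\big(h_{i+1}T_i(m+1)+h_iT_{i+1}(m+1)\big)$. Therefore

$$\langle\psi_m\sigma^i\rangle\le\theta h_iT_i(m+1)+\frac\theta KT_{i+1}(m+1)\qquad(i<D,\ m<\bar m).\tag{10}$$

*Step 3: backward induction.* We show that $T_i(m)\le4\rho$ for all $m\le1+im_0$.

Along a grid line in direction $D$, the values $\sigma^D$ telescope to at most $h_D\omega$. There are at most $h_D|\mathbb G|$ such lines. Since $t^D\ge0$, we get $T_D(m)\le\rho+\omega h_D^2\le2\rho$ for all $m$.

Suppose that the claim holds for $i+1$. We have $\theta h_i\le1/N$ and $\theta/K\le1/8$. For $m<1+(i+1)m_0$, inequality (10) thus gives

$$T_i(m)\le\tfrac32\rho+T_i(m+1)/N.$$

We also have the crude bound $T_i\le\omega+\rho\le2\rho h_D^{-2}=2\rho K^2N^{m_0-1}$. Iterating $m_0$ times from any $m\le1+im_0$ yields $T_i(m)\le3\rho+2\rho K^2/N\le4\rho$.

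*Step 4: contradiction.* Since $4$ divides $K$, we have $\langle\psi_0\rangle\ge2^{-D-1}$. By (8), (10) and Step 3,

$$2^{-D-1}\rho\le\langle\psi_0\sigma^0\rangle\le4\rho\theta(h_0+1/K)\le8\rho\theta/K=2^{-D-2}\rho.$$

This contradicts $\rho>0$. ∎

### A.7 Proof of Theorem 2(b) and (c)

We use the Berry–Esseen theorem in the following form. If $W_1,\dots,W_n$ are independent copies of $W$, with $|W|\le\bar w$ and variance $v>0$, then

$$P\Big(\sum_iW_i<0\Big)\ge\Phi\Big(-\frac{n\,\mathbb EW}{\sqrt{nv}}\Big)-\frac{2\bar w}{\sqrt{nv}}.\tag{11}$$

**Finite depth.** Let $n_1$ be a large integer, to be chosen depending only on $\tau$, and let $n\ge3n_1$. Use the grid of Lemma 3 with

$$N=\max\big\{2K^2,\ n_1,\ \lceil(n_1n)^{1/2^{D+1}}\rceil\big\}.$$

Then $h_0\le1/n_1$, $nh_D^2\le1/n_1$ and $h_0\ge c\,n^{-1/2^{D+1}}$.

*Reduction to one table.* Each value $\chi\in[0,1]$ of a baseline covariate gives a table $\ell_\chi$ on $\mathbb G\times\mathcal Z$. If one of them has $\omega=0$, put all mass on that $\chi$. Two reports whose CAPOs differ by $1/8$ then tie on every sample, and we are done.

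Otherwise, the tables form an uncountably indexed family in a Euclidean space. Some member $\ell$ therefore has the property that each of its neighborhoods contains $\ell_\chi$ for infinitely many $\chi$. It suffices to construct finitely many baseline strata, all scored by $\ell$, such that $P(\sum_iW_i<0)\ge0.49$. This event consists of finitely many strict inequalities. They persist when the strata are placed at distinct values $\chi$ with $\ell_\chi$ close enough to $\ell$. We rescale so that $\omega=1$.

*The population.* A *pair* $(x,\xi;x')$ consists of two equally likely strata. In the first, the law is $P_{x,\xi}$ and the wrong learner reports $x'$. In the second, the law is $P_{x',0}$ and it reports $x$. We use three pairs.

The first two are the edges that attain the two minima in Lemma 3, each with its minimizing $\xi$. By (7), their conditional means of $W$ add up to at most $h_D^2$.

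The third pair supplies sampling noise. Join two grid points that attain $\omega$ by $n_1$ equal steps, and round to the grid. Each step moves every coordinate by at most $2/n_1$. For some step $(x,x')$,

$$\iota:=\max_z|\ell(x,z)-\ell(x',z)|\ge1/n_1.$$

Take the pair $(x,0;x')$. Since $\|G_i\|_1\le1$, its conditional mean of $W$ is at most $(D+1)\iota/n_1$.

Give the third pair mass $n_1/n$, and split the rest equally between the first two. The first pair has mass at least $1/3$ and CAPO error $h_0/8$. The wrong report thus has error at least $h_0/14$.

*The comparison.* Let $\bar w=\max|W|\ge\iota$. Then

$$n\,\mathbb EW\le nh_D^2/2+(D+1)\iota\le(D+2)\bar w.$$

Every stratum has mass at least $n_1/(2n)$, and $W$ changes sign between the two strata of a pair. So each of the values $\pm\bar w$ has probability at least $c_*n_1/(2n)$, which gives $nv\ge c_*n_1\bar w^2$. By (11),

$$P\Big(\sum_iW_i<0\Big)\ge\Phi\Big(-\frac{D+2}{\sqrt{c_*n_1}}\Big)-\frac2{\sqrt{c_*n_1}}.$$

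This is at least $0.49$ for large enough $n_1$.

**Infinite depth.** Here we use the classical argument from nonconvex level sets (Osband, 1985). Take a single stage at a blind step, with free parameters $(p,s,y)$. The truthful report depends only on the CAPO $p+sy$. Let $P^\pm$ have

$$s=\tfrac14\pm\tfrac1{16},\qquad y=\tfrac12\pm\tfrac14,\qquad p=\tfrac12-sy.$$

Both have CAPO $1/2$. By (6), their average $P^0$ is the law with the averaged parameters, and its CAPO is $1/2-1/64$. All propensities lie in $[\frac25,\frac23]$, and all trajectories have probability at least some $c_*(\tau)>0$.

Take three strata with laws $P^+,P^-,P^0$ and masses $\frac14,\frac14,\frac12$. Let the wrong learner exchange the two reports, so that its error is $1/64$. After the same reduction to one table, $W$ is symmetric and $v\ge c_*\bar w^2>0$. By (11), $P(\sum_iW_i<0)\ge\frac12-2/\sqrt{c_*n}$. This completes part (b).

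**Part (c).** The upper bound is part (a) with $M=1$ and $\alpha=1/3$. The lower bound is part (b) if $D\ge1$, and Theorem 3(c) if $D=0$. ∎

### A.8 Treatment effects and selection in several rounds

**Treatment effects.** Let $g(H_0)\in[-1,1]$ be the CATE prediction. Add the scores for the two sequences and the term $(g-f_0^{\bar a}+f_0^{\bar b})^2$. This term lies in $[0,4]$ and vanishes for the truthful report. Let $\mathcal E$ be the sum of its expectation and the two total errors. The conditions of Lemma 2 hold with $V$ enlarged by a constant factor, and the squared CATE error is at most $3\mathcal E/\delta$. The upper bounds follow, as does validity for $D=0$.

In all our lower bounds, $Y=0$ after any deviation from $\bar a$. Hence the CATE equals the CAPO of $\bar a$. Each response function for $\bar b$ is either zero or equal to the one for $\bar a$, and each propensity for $\bar b$ is $\pi_k$ or $1-\pi_k$. The enlarged report reveals nothing new, so the lower bounds carry over.

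**Selection in several rounds.** Suppose that $M$ reports contain all response functions and that one of them is truthful. Set $\hat f_{\tau+1}=Y$. For $k=\tau,\dots,0$, choose $\hat f_k$ among the $M$ candidates for step $k$ to minimize the held-out mean of $I_k(f_k-\hat f_{k+1})^2$.

For a fixed target $f_{k+1}$, the loss difference between $f_k$ and $\mu_k$ is $I_k\Delta_k(f_k+\mu_k-2f_{k+1})$. It is bounded by $2$ and has second moment at most $4e_k^2$. By (4), its mean is at least $e_k^2-2\delta^{-1/2}e_ke_{k+1}$. Apply Bernstein's inequality to all of the at most $(\tau+1)M^2$ pairs. With probability at least $1-\alpha$, the selected functions satisfy

$$e_k\le C\big(e_{k+1}+\sqrt{\log(2M/\alpha)/n}\big)\qquad\text{for all }k.$$

Since $e_{\tau+1}=0$, the selected CAPO has error at most $C(\tau,\delta)\sqrt{\log(2M/\alpha)/n}$. ∎
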